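# On the optimal tradeoff of service cost, utility, and delay for the state dependent M/M/1 queue: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vineeth and Mukherji described the minimum average delay of a state dependent M/M/1 queue whose constraints, on a convex service cost and a concave utility, are within $V$ of being infeasible. As $V\downarrow0$, the delay either stays bounded or grows as $\log(1/V)$, $1/\sqrt V$, or $1/V$. We give a short proof of this classification, with matching bounds. For each controlled rate we assume that the limiting throughput is interior to the set of allowed rates, and that at this point the cost or utility function is locally affine, has a non-zero second derivative, or has a corner. All the divergent lower bounds, for service, arrival, and joint control, follow from one elementary inequality, which does not need the policy to be monotone. The matching policies are read off from three explicit stationary distributions. One claim of the original paper is false, and we correct it: under joint control, if both functions have non-zero second derivatives at the limiting throughput, the order is $1/\sqrt V$ and not $\log(1/V)$.

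## 1 Introduction

We study a single server queue in which the arrival rate $\lambda(q)$ and the service rate $\mu(q)$ may be chosen as functions of the queue length $q$. Service has a convex cost and arrivals earn a concave utility. A policy $\gamma$ has an average queue length $\overline Q(\gamma)$, an average cost rate $\overline C(\gamma)$, and an average utility rate $\overline U(\gamma)$. The problem is

$$
\text{minimize }\ \overline Q(\gamma)\quad\text{subject to}\quad \overline C(\gamma)\le c_c,\qquad \overline U(\gamma)\ge u_c. \tag{1}
$$

The utility constraint bounds the throughput from below, and the cost constraint bounds it from above. Vineeth and Mukherji [10] found how the optimal value behaves as the slack $V$ between the two constraints vanishes.

As an illustration, fix the arrival rate and let the cost interpolate $x^2$ linearly between the points $0,0.2,0.4,0.5,0.6,0.8,1$, as in the example of [10]. The optimal value stays bounded for arrival rate $0.1$. It has order $\log(1/V)$ for arrival rate $0.39$, and order $1/V$ for arrival rate $0.4$. For the cost $x^2$ itself, it has order $1/\sqrt V$ at all three rates. Our aim is to obtain these behaviours with as little work as possible.

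### 1.1 Related work

Monotonicity of optimal rate controls was studied by George and Harrison [4] and by Ata and Shneorson [1]. For discrete time queues, the square root law is due to Berry and Gallager [2], and logarithmic tradeoffs were found by Neely [6, 7].

The model and the classification treated here are those of [10] and the thesis [9]. Their divergent lower bounds are proved case by case. The proofs bound the probability of an expensive rate, use monotonicity to place these rates on an initial segment of the states, estimate the probability of the last state of that segment, propagate the estimate geometrically, and locate the median.

The closest recent work is that of Qu and Varma [8], on arrival control with a smooth reward function. They prove the orders $1/\sqrt V$ and $\log(1/V)$ without assuming monotone policies. They also allow non-concave rewards, which we do not treat. Their square root lower bound passes from an $f$-divergence to a total variation distance, then to a pointwise bound on the stationary distribution, and then to its mean. Their logarithmic bound has a separate proof.

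We borrow several ingredients.

- Subtracting a supporting line from the cost is done in [2] and [10].
- Identity (2) below is the standard identity of Stein's method for birth death processes [3]. Exponential test functions are the basis of the transform method of [5].
- The two-rate policies that we use for the logarithmic and bounded cases are of the kind used in [10].
- The weight $(q+k)^2$ in our square root policy comes from [8], where the resulting distribution is mirrored and cut off. We damp it exponentially instead.

### 1.2 Overview and contributions

Sections 2 and 3 set up the problem. Section 4 analyses the three control problems together and ends with the main result, Theorem 4.6. Section 5 contains the correction and two extensions, and Section 6 compares the results with those of [10]. The proofs are in Appendix A and rely on none of the cited results.

The main simplification is Lemma 4.1. It bounds the mean queue length directly, by evaluating the generating function at one point. It replaces the seven separate proofs of divergent lower bounds in [10]. In contrast with [8] and [10], no individual stationary probability has to be estimated for these bounds.

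### 1.3 Notation and conventions

We write $x^+=\max(x,0)$, and logarithms are natural. The symbols $\mathcal O$, $\Omega$, and $\Theta$ refer to all sufficiently small $V>0$. Their constants may depend on the cost and utility functions, the sets of rates, and the limiting throughput, but not on the policy.

## 2 System model

The queue length is a birth death process on $\mathbb Z_+$. A policy $\gamma$ specifies birth rates $\lambda(q)\in\mathcal X_\lambda=[r_{a,min},r_{a,max}]$ and death rates $\mu(q)\in\mathcal X_\mu=[0,r_{max}]$, with $\mu(0)=0$. We assume the following.

- **C1:** $c:[0,r_{max}]\to\mathbb R_+$ is convex and strictly increasing, and $c(0)=0$.
- **U1:** $u:[0,r_{a,max}]\to\mathbb R_+$ is concave and strictly increasing, and $u(0)=0$.

A policy is *stable* if the process has a single positive recurrent class, which it reaches from every state with finite expected accumulated queue length, cost, and utility. Let $\pi$ be the stationary distribution and let $Q\sim\pi$. The long run averages are

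$$
\overline Q(\gamma)=\mathbb EQ,\qquad \overline C(\gamma)=\mathbb E\,c(\mu(Q)),\qquad \overline U(\gamma)=\mathbb E\,u(\lambda(Q)).
$$

A stable policy is *admissible* if $\mu(q)$ is non-decreasing and $\lambda(q)$ is non-increasing.

## 3 Problem formulation

A stable policy is *feasible* if it meets the constraints in (1). Following [10], TRADEOFF is problem (1) over admissible policies, and $Q^*$ is its optimal value. We write the constraints in terms of rates:

$$
u_c=u(r_-),\qquad c_c=c(r_+),\qquad \delta=r_+-r_->0 .
$$

**Lemma 3.1.** *For every stable policy and every $h:\mathbb Z_+\to\mathbb R_+$,*

$$
\mathbb E[\lambda(Q)h(Q+1)]=\mathbb E[\mu(Q)h(Q)]. \tag{2}
$$

*In particular, the throughput $\theta=\mathbb E\lambda(Q)$ equals $\mathbb E\mu(Q)$. If the policy is feasible, then $r_-\le\theta\le r_+$.*

See Appendix A.1 for the proof.

**Definition 3.2** (The regime $\Re$). We fix a limiting throughput $r$ with $0<r\le\min(r_{max},r_{a,max})$, and let $\delta\downarrow0$ with $r_-\le r\le r_+$.

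The monotone sequences of constraints that define this regime in [10] have this form, with $r$ the common limit of $r_-$ and $r_+$.

**Definition 3.3** (The three problems).

- **$\mu$-CHOICE:** only the service rate is controlled. Here $\lambda(q)=r=r_-$ for all $q$, and $V=c(r_+)-c(r_-)$.
- **$\lambda$-CHOICE:** only the arrival rate is controlled. Here $\mu(q)=r=r_+$ for all $q\ge1$, and $V=u(r_+)-u(r_-)$.
- **$\lambda\mu$-CHOICE:** both rates are controlled, and $V=c(r_+)-c(r_-)$.

We speak of the *service side*, with function $c$, and the *arrival side*, with function $u$. The constraint on an uncontrolled side holds automatically.

**Definition 3.4** (Types). A controlled side is

- *flat* if its function is affine in a neighbourhood of $r$;
- *curved* if its function has a non-zero second derivative at $r$;
- a *corner* if the one-sided derivatives of its function at $r$ differ.

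An uncontrolled side counts as a corner. The *bounded case* is the case in which the service rate is controlled and $c$ is linear on $[0,b]$ for some $b>r$.

Throughout Section 4 and Appendix A we assume:

- **A:** for each controlled side, $r$ is interior to its set of rates, and the side is of one of the three types.

The three types cover the functions considered in [10]. These are either piecewise linear, or strictly convex or concave with a non-zero second derivative at $r$. Near an interior point, the difference quotients of $c$ and $u$ lie between positive constants. Hence $V=\Theta(\delta)$.

For a controlled side, let $l_c$ or $l_u$ be the supporting line at $r$ whose slope is the mean of the two one-sided derivatives. Denote these slopes by $s>0$ and $t>0$ respectively. The *gaps*

$$
\phi=c-l_c,\qquad \psi=l_u-u
$$

are non-negative, convex, bounded, and zero at $r$. The gap $g$ of a controlled side satisfies, on its whole domain and for some constants $\kappa,K>0$,

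$$
g(x)\ge\kappa|x-r|\quad\text{(corner)},\qquad
\kappa(x-r)^2\le g(x)\le K(x-r)^2\quad\text{(curved)}. \tag{3}
$$

For a corner, $\kappa$ is half the jump of the derivative. For a curved side, Taylor's formula gives (3) near $r$. On the rest of the bounded domain, $g$ lies between two positive constants, by convexity and boundedness.

## 4 Analysis of TRADEOFF

### 4.1 Asymptotic lower bounds

For a stable policy and rates $a\le b$, define

$$
D(a,b)=\mathbb E\,(a-\mu(Q))^++\mathbb E\,(\lambda(Q)-b)^+ .
$$

This measures how far service falls below $a$ and arrivals rise above $b$. The following lemma shows that it cannot be small unless the queue is long.

**Lemma 4.1.** *For every stable policy with $m=\overline Q(\gamma)<\infty$, and all $0<a\le b$,*

$$
D(a,b)\ \ge\ \frac{a}{e\,(m+1)}\Big(\frac ab\Big)^{m}. \tag{4}
$$

The proof, in Appendix A.2, applies (2) to $h(q)=z^q$. The factor $1/(m+1)$ gives the two power laws, and the factor $(a/b)^m$ gives the logarithm.

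**Lemma 4.2.** *In the regime $\Re$, every feasible stable policy satisfies:*

1. *$\overline Q(\gamma)=\Omega(1/V)$ if both sides are corners;*
2. *$\overline Q(\gamma)=\Omega(1/\sqrt V)$ if neither side is flat;*
3. *$\overline Q(\gamma)=\Omega(\log(1/V))$ outside the bounded case.*

See Appendix A.3. For the bounded case we apply (2) to indicator functions.

**Lemma 4.3.** *Consider $\mu$-CHOICE with $c$ linear on $[0,b]$, where $b>r$. If $b<r_{max}$ and $c$ has a corner at $b$, then every feasible stable policy satisfies*

$$
\overline Q(\gamma)\ge\frac r{b-r}-\mathcal O\big(V\log(1/V)\big).
$$

*If $b=r_{max}$, then every stable policy satisfies $\overline Q(\gamma)\ge r/(b-r)$.*

See Appendix A.4.

### 4.2 Asymptotic behaviour of the tradeoff curve

For the divergent upper bounds we choose the stationary distribution first and recover the rates from it. The three choices are

$$
\pi(q)\propto(r_-/r_+)^q,\qquad \pi(q)\propto(q+k)^2e^{-\epsilon q},\qquad \pi(q)\propto\rho^{|q-N|}.
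$$

Each of them serves for both service control and arrival control.

**Lemma 4.4.** *In the regime $\Re$, for all sufficiently small $V$ there is a feasible admissible policy with:*

1. *$\overline Q(\gamma)=\mathcal O(1/V)$ in every case;*
2. *$\overline Q(\gamma)=\mathcal O(1/\sqrt V)$ if some side is curved;*
3. *$\overline Q(\gamma)=\mathcal O(\log(1/V))$ if some side is flat.*

See Appendix A.5.

**Lemma 4.5.** *In the bounded case, $Q^*\le r/(b-r)$. For $\mu$-CHOICE with $b<r_{max}$ and a corner of $c$ at $b$,*

$$
Q^*\le\frac r{b-r}-\Omega\big(V\log(1/V)\big).
$$

See Appendix A.6. Lemmas 4.2 to 4.5 together give the classification.

**Theorem 4.6.** *Assume C1, U1, and A, and consider the regime $\Re$.*

*(i) Outside the bounded case, for each of $\mu$-CHOICE, $\lambda$-CHOICE, and $\lambda\mu$-CHOICE,*

$$
Q^*=\begin{cases}
\Theta(\log(1/V)) & \text{if some side is flat},\\
\Theta(1/\sqrt V) & \text{if neither side is flat and some side is curved},\\
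\Theta(1/V) & \text{if both sides are corners}.
\end{cases}
$$

*(ii) In the bounded case, $Q^*\le r/(b-r)$. For $\mu$-CHOICE, equality holds if $b=r_{max}$. For $\mu$-CHOICE with $b<r_{max}$ and a corner of $c$ at $b$,*

$$
Q^*=\frac r{b-r}-\Theta\big(V\log(1/V)\big).
$$

*The same statements hold when (1) is taken over all stable policies.*

By Little's law the average delay is $\overline Q(\gamma)/\theta$, and $\theta\in[r_-,r_+]$ tends to $r$. The minimum average delay therefore has the same orders.

## 5 Discussion

### 5.1 A correction for $\lambda\mu$-CHOICE

Lemma 6.3, Proposition 6.5, and the last row of Table 1 in [10] assert that order $\log(1/V)$ is attainable for strictly convex $c$ and strictly concave $u$. Proposition 6.8 there makes the same assertion for strongly concave $u$. By Theorem 4.6, this fails whenever both sides are curved. The following example can be checked from Lemmas 3.1 and 4.1 alone.

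Let both rates range over $[0,2]$, and take

$$
c(x)=x^2,\qquad u(x)=4x-x^2,\qquad u_c=3,\qquad c_c=1+V .
$$

Then $c(x)-1=(x-1)^2+2(x-1)$ and $3-u(x)=(x-1)^2-2(x-1)$. Since $\mathbb E\lambda(Q)=\mathbb E\mu(Q)$, adding the two constraints gives

$$
\mathbb E(\mu(Q)-1)^2+\mathbb E(\lambda(Q)-1)^2\le V .
$$

Thus $D(1,1)\le\sqrt{2V}$, and (4) gives $\overline Q(\gamma)\ge 1/(e\sqrt{2V})-1$ for every feasible stable policy.

The construction in [10] uses arrival rates $r\pm\epsilon$ with $\epsilon$ fixed, and neglects the second order loss of utility. That loss does not vanish with $V$, while the first order gain is at most $t\delta$. The logarithmic lower bound of [10] for fixed $u_c$ is correct, and so is its upper bound for linear $u$. Both are contained in Theorem 4.6.

### 5.2 Other asymptotic regimes for $\lambda\mu$-CHOICE

Section 6.3 of [10] also lets $u_c$ vary freely. If $c$ is strictly convex, the bound $\Omega(\log(1/V))$ holds uniformly over $r_-\ge r_0$, for any fixed $r_0>0$ and without assumption A.

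To see this, let $l$ and $l_0$ be the right tangents of $c$ at $r_-$ and $r_0$. Write $l_0(x)=s_0(x-a_0)$, where $0<a_0<r_0$ by strict convexity. The line $l$ is at least as steep as $l_0$, and $l(r_0)\le l_0(r_0)$, so $l\le l_0$ on $[0,r_0]$. Since $c\ge\max(l,0)$, it follows that $c(x)-l(x)\ge s_0(a_0-x)^+$. For a feasible policy,

$$
s_0\,D(a_0,r_{a,max})\le\overline C(\gamma)-l(\theta)\le V,
$$

and (4) gives the claim.

Some restriction on $r_-$ is necessary. If $r_{a,min}=0$, the constant rates $r_-=x$ and $r_+=2x$ give $\overline Q(\gamma)=1$, while $V\to0$ as $x\downarrow0$.

### 5.3 Tradeoff for mixture policies

Identity (2) is linear in the joint law of the queue length and the two rates. It therefore holds for a finite mixture of stable policies. The lower bounds use nothing else about the dynamics, so Theorem 4.6 also holds when such mixtures are allowed.

## 6 Summary and conclusions

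Under assumptions C1, U1, and A, inequality (4) gives every divergent lower bound, and three explicit distributions attain these bounds. Table 1 lists the cases analysed in [10]. The upper bounds there hold along particular sequences of $V$, and those here hold for all small $V$. The order $V\log(1/V)$ was known for finite sets of service rates [9]. For smooth rewards, the curved and flat rows of $\lambda$-CHOICE also appear in [8].

| Problem | Behaviour at $r$ | Stated in [10] | Theorem 4.6 |
|---|---|---|---|
| $\mu$-CHOICE | curved | $\Omega(1/\sqrt V)$, $\mathcal O(\log(1/V)/\sqrt V)$ | $\Theta(1/\sqrt V)$ |
| | inside the first linear piece $[0,b]$, $b<r_{max}$ | deficit $\Omega(V\log(1/V))$ and $\mathcal O(V^{1-\alpha}\log(1/V))$, $0<\alpha<1$ | deficit $\Theta(V\log(1/V))$ |
| | inside a later linear piece | $\Theta(\log(1/V))$ | $\Theta(\log(1/V))$ |
| | corner | $\Theta(1/V)$ | $\Theta(1/V)$ |
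| $\lambda$-CHOICE | curved | $\Omega(1/\sqrt V)$, $\mathcal O(1/V)$ | $\Theta(1/\sqrt V)$ |
| | flat | $\Omega(\log(1/V))$, $\mathcal O(1/V)$ | $\Theta(\log(1/V))$ |
| | corner | $\Theta(1/V)$ | $\Theta(1/V)$ |
| $\lambda\mu$-CHOICE, $c$ curved | $u$ flat | $\Theta(\log(1/V))$ | $\Theta(\log(1/V))$ |
| | $u$ corner | $\Omega(\log(1/V))$ | $\Theta(1/\sqrt V)$ |
| | $u$ curved | $\Theta(\log(1/V))$ (upper bound false) | $\Theta(1/\sqrt V)$ |

*Table 1: Orders of $Q^*$. The deficit is $r/(b-r)-Q^*$.*

## Appendix A: Proofs

We write $m=\overline Q(\gamma)$. In the lower bounds we may assume $m<\infty$.

### A.1 Proof of Lemma 3.1

The stationary flows between $q$ and $q+1$ balance, whether or not the process is irreducible:

$$
\pi(q)\lambda(q)=\pi(q+1)\mu(q+1).
$$

Multiply by $h(q+1)$, sum over $q\ge0$, and use $\mu(0)=0$ to obtain (2). The choice $h=1$ gives $\mathbb E\lambda(Q)=\mathbb E\mu(Q)$. For a feasible policy, Jensen's inequality gives $c(\theta)\le\overline C(\gamma)\le c(r_+)$ and $u(\theta)\ge\overline U(\gamma)\ge u(r_-)$. Both functions are strictly increasing, so $r_-\le\theta\le r_+$. ∎

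### A.2 Proof of Lemma 4.1

If $m=0$, then $\mu(Q)=0$ and $D(a,b)\ge a$. Otherwise put $z=\frac ab\cdot\frac m{m+1}\in(0,1)$. Identity (2) with $h(q)=z^q$ reads $\mathbb E[(\mu(Q)-z\lambda(Q))z^Q]=0$. Therefore

$$
D(a,b)\ \ge\ \mathbb E\Big[\big(a-\mu(Q)\big)z^Q+\big(\lambda(Q)-b\big)z^{Q+1}\Big]
=(a-zb)\,\mathbb Ez^Q\ \ge\ \frac{a}{m+1}\,z^m .
$$

The last step uses $a-zb=a/(m+1)$ and Jensen's inequality. Since $(1+1/m)^m\le e$, we have $z^m\ge(a/b)^m/e$. ∎

### A.3 Proof of Lemma 4.2

By Lemma 3.1, the gaps of the controlled sides satisfy

$$
\begin{aligned}
\mathbb E\,\phi(\mu(Q))&=\overline C(\gamma)-l_c(\theta)\le c(r_+)-l_c(r_-)=\mathcal O(V),\\
\mathbb E\,\psi(\lambda(Q))&=l_u(\theta)-\overline U(\gamma)\le l_u(r_+)-u(r_-)=\mathcal O(V).
\end{aligned} \tag{5}
$$

*Parts 1 and 2.* Each side contributes one term to $D(r,r)$.

- A controlled corner contributes $\mathcal O(V)$, by (3) and (5).
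- A curved side contributes $\mathcal O(\sqrt V)$, by (3), (5), and the Cauchy–Schwarz inequality.
- An uncontrolled arrival side contributes $0$. An uncontrolled service side has $\mu(Q)\le r$, so it contributes $r-\theta\le\delta=\mathcal O(V)$.

Both parts now follow from (4), which gives $m+1\ge r/(eD(r,r))$.

*Part 3.* Take $b=r_{a,max}$, so that the second term of $D(a,b)$ vanishes. For $\lambda$-CHOICE take $a=r$. Then $D(a,b)\le\delta$ as above.

If the service rate is controlled, then $\phi(0)>0$. For a corner or a curved side this follows from (3). For a flat side, $\phi(0)=0$ would force the convex function $\phi$ to vanish on $[0,r]$ as well as near $r$, which is the bounded case. Hence $l_c(x)=s(x-a)$ for some $a\in(0,r)$. Since $c\ge0$ and $\phi\ge0$, we have $\phi(x)\ge s(a-x)^+$, and (5) gives $D(a,b)=\mathcal O(V)$.

In both situations, (4) and $m+1\le e^m$ give

$$
\frac ae\Big(\frac a{eb}\Big)^m\le D(a,b)=\mathcal O(V).
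$$

Taking logarithms gives $m=\Omega(\log(1/V))$. ∎

### A.4 Proof of Lemma 4.3

Put $\rho=r/b$, $T_n=\Pr\{Q\ge n\}$, and $d=\mathbb E(\mu(Q)-b)^+$. For $n\ge1$, identity (2) with $h(q)=\mathbf 1\{q\ge n\}$ gives $rT_{n-1}\le bT_n+d$. Since $T_0=1$, induction gives $T_n\ge\rho^n-d/(b-r)$. Hence, for every $N$,

$$
m\ge\sum_{n=1}^NT_n\ge\frac{r-r\rho^N-Nd}{b-r}.
$$

If $b=r_{max}$, then $d=0$ and we let $N\to\infty$. Otherwise the corner at $b$ gives $\phi(x)\ge\kappa'(x-b)^+$ for some $\kappa'>0$, so $d=\mathcal O(V)$ by (5). Take $N=\lceil\log(1/V)/\log(1/\rho)\rceil$, for which $\rho^N\le V$. ∎

### A.5 Proof of Lemma 4.4

*Part 1.* The M/M/1 queue with constant arrival rate $r_-$ and service rate $r_+$ is feasible and admissible, and it has $m=r_-/\delta$.

For the other parts, let $\pi$ be a positive distribution on $\mathbb Z_+$ with $\pi(q+1)/\pi(q)$ non-increasing. We realize $\pi$ on whichever side is curved or flat.

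- **Service side.** Put $\lambda(q)=r_-$, and $\mu(q)=r_-\pi(q-1)/\pi(q)$ for $q\ge1$. The utility constraint holds. Also $\overline C(\gamma)=l_c(r_-)+\mathbb E\phi(\mu(Q))$ and $c_c\ge l_c(r_-)+s\delta$. So the policy is feasible if
$$
L:=\mathbb E\phi(\mu(Q))/s\le\delta .
$$
- **Arrival side.** Put $\mu(q)=r_+$ for $q\ge1$, and $\lambda(q)=r_+\pi(q+1)/\pi(q)$. The cost constraint holds, and $\theta=r_+(1-\pi(0))$. Hence $\overline U(\gamma)=l_u(r_+)-tr_+\pi(0)-\mathbb E\psi(\lambda(Q))$, while $u_c\le l_u(r_+)-t\delta$. So the policy is feasible if
$$
L:=r_+\pi(0)+\mathbb E\psi(\lambda(Q))/t\le\delta .
$$

In both constructions the rates are monotone and the process is irreducible and in detailed balance with $\pi$. So the policy is admissible, with stationary distribution $\pi$, provided its rates are allowed. It remains to choose $\pi$ so that $L\le\delta$.

*Part 2.* Take $\pi(q)\propto(q+k)^2e^{-\epsilon q}$. The varying rate is

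$$
\mu(q)=r_-e^{\epsilon}\Big(1-\frac1{q+k}\Big)^2\quad(q\ge1),\qquad\text{or}\qquad
\lambda(q)=r_+e^{-\epsilon}\Big(1+\frac1{q+k}\Big)^2 .
$$

Since $r$ is interior, we can fix $k\ge1$ so large that these rates are allowed for all small $\delta$ and $\epsilon$. They differ from $r$ by $\mathcal O(\delta+\epsilon+1/(q+k))$. So does $\mu(0)=0$, because $k$ is fixed.

For $j=0,2,3$ we have $\sum_{q\ge0}(q+k)^je^{-\epsilon q}=\Theta(\epsilon^{-j-1})$ as $\epsilon\downarrow0$. Therefore

$$
m=\mathcal O(1/\epsilon),\qquad \mathbb E(Q+k)^{-2}=\mathcal O(\epsilon^2),\qquad \pi(0)=\mathcal O(\epsilon^3).
$$

The upper bound in (3) now gives $L=\mathcal O(\delta^2+\epsilon^2)$. Take $\epsilon=\eta\sqrt\delta$ with $\eta>0$ a sufficiently small constant. Then $L\le\delta$ for small $\delta$, and $m=\mathcal O(1/\sqrt V)$.

*Part 3.* Take $\pi(q)\propto\rho^{|q-N|}$. Here $\rho<1$ is fixed so close to $1$ that $\rho r$ and $r/\rho$ lie in an open interval of allowed rates on which the gap vanishes. Apart from $\mu(0)=0$, the varying rate takes only the values $r_-\rho^{\pm1}$ or $r_+\rho^{\pm1}$. For small $\delta$ these lie in the same interval. Hence $L=\mathcal O(\pi(0))$, and $\pi(0)=\rho^N\pi(N)\le\rho^N$.

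So $L\le\delta$ for some $N=\mathcal O(\log(1/V))$. Finally, $m\le N+\sum_{j\ge1}j\rho^j=N+\mathcal O(1)$. ∎

### A.6 Proof of Lemma 4.5

In the bounded case, $\phi=0$ on $[0,b]$. The M/M/1 queue with arrival rate $r$ and service rate $b$ therefore has cost $c(r)$ and utility $u(r)$. It is feasible and has $m=r/(b-r)$.

For the second claim, let $\mu(q)=b$ for $1\le q\le N$ and $\mu(q)=r_{max}$ for $q>N$. This policy is admissible. With $\rho=r/b$ we have $\pi(q)\le\pi(0)\rho^q$, so $m<\infty$ and $1-\rho\le\pi(0)\le1$. Hence

$$
p:=\Pr\{Q>N\}=\pi(0)\,\rho^N\frac r{r_{max}-r}=\Theta(\rho^N),\qquad \overline C(\gamma)-c(r)=\phi(r_{max})\,p .
$$

Take $N=\lceil\log(1/V)/\log(1/\rho)\rceil+N_0$, with $N_0$ a sufficiently large constant. Then the policy is feasible and $p=\Theta(V)$. Identity (2) with $h(q)=q$ gives

$$
r(m+1)=\mathbb E[\mu(Q)Q]\ge bm+(r_{max}-b)Np .
$$

Thus $(b-r)m\le r-\Omega(V\log(1/V))$. ∎
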